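# Sharp Iteration Bounds for Variable Fixing in the Continuous Quadratic Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kiwiel's variable fixing algorithm solves the continuous quadratic knapsack problem in at most $n$ iterations. We determine its worst-case number of iterations, up to an additive constant, as a function of the dimension $n$, a breakpoint spread $K$ and a weight ratio $W$. In particular, $\log_2W+\frac12\log_2K+6$ iterations always suffice. For $p$-bit integer data with finite bounds, this yields $O(p+\log n)$ iterations and $O(pn)$ arithmetic operations.

**Key Words.** Quadratic programming, separable programming, variable fixing, worst-case complexity, Farey fractions.

## 1 Introduction

We consider the *continuous quadratic knapsack problem*

$$\text{P:}\qquad \min\ \tfrac12x^TDx-a^Tx\quad\text{s.t.}\quad b^Tx=r,\quad l\le x\le u,\tag{1}$$

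in $n$ variables, where $D=\operatorname{diag}(d)$, $d>0$, and the bounds may be infinite. As usual, we take $b>0$ without loss of generality. We assume that P is feasible and call its solution $x^*$. If $l=0$ and all entries of $b,d,u$ equal 1, then P is a *capped simplex projection*.

Median searching solves P in $O(n)$ operations (Ref. 1). The variable fixing methods of Refs. 2–6 need no medians and perform well in practice; see the survey in Ref. 7. Kiwiel (Ref. 6, Theorem 4.1) proved that a symmetric form of the Bitran–Hax method is well defined and terminates with $x^*$. His proof gives $n$ iterations and $O(n^2)$ operations. We know of no better worst-case bound for this method with two-sided bounds.

The later methods of Cominetti, Mascarenhas and Silva (Ref. 8) and Condat (Ref. 9) also have quadratic worst cases. The closest work on when such cases arise is by Liu, Xie and Yang (Ref. 10). They study a Condat-type method for one-sided bounds, assuming a bounded weight ratio and boundedly many deletions per pass. They show that a linear number of passes forces the smallest relative gap in the data down to $\exp[-\Theta(n\log n)]$. They also report an earlier argument of Sun and Sheu that excludes the worst case of a related method for integer data.

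Our main aim is to replace finite termination by a sharp count. Roughly speaking, let $K$ be the range of the breakpoints divided by their smallest gap. Let $W$ be the total weight $\sum_ib_i^2/d_i$ divided by the weight of the variables that lie strictly between their bounds at $x^*$. Section 2 gives the precise definitions and an explicit function $M=M(K,W)$. For all $n\ge1$, $K\ge1$ and $W>1$, we prove that the worst-case number of iterations of Kiwiel's unmodified algorithm lies between

$$\min\{n,M-2\}\qquad\text{and}\qquad\min\{n,M+7\}.$$

We then draw several consequences. The error of the iterates obeys a bound that halves at each iteration. Finite $p$-bit integer data need $O(pn)$ operations. For a bounded weight ratio, the total work is at most that of $(2+o(1))\ln K/\ln\ln K$ passes over the data as $K\to\infty$, and the constant 2 is optimal.

Our starting point is that the algorithm repeatedly splits a set of weighted numbers at their mean. This links it to the chord method for convex curves (Refs. 11–13). One member of our family of potentials is the triangle area used in Refs. 12–13, and bounds of order $\log/\log\log$ for the approximation ratio of the chord method appear in Ref. 13. Inequality (11) below is akin to Radzik's estimate for Newton's method (Ref. 14). The additive accuracy comes from the remaining potentials and from the matching constructions.

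Section 2 introduces the parameters, and Section 3 relates the algorithm to mean splitting. The main theorem is proved in Section 4. Section 5 treats its consequences and other variable fixing methods. Section 6 gives a smaller bound for a class of random problems.

## 2 Basic Properties and Parameters of the Problem

For $t\in\mathbb R$, put

$$x(t):=\min\{\max[l,D^{-1}(a-tb)],u\},\qquad g(t):=b^Tx(t).\tag{2}$$

Both functions are nonincreasing. The set $T_*:=\{t:g(t)=r\}$ is a nonempty interval, and $x(t)=x^*$ iff $t\in T_*$ (Ref. 6, Theorem 2.1). Fix $t_*\in T_*$. The *weights* and *breakpoints* are

$$w_i:=b_i^2/d_i,\qquad t_i^u:=(a_i-u_id_i)/b_i\ \le\ t_i^l:=(a_i-l_id_i)/b_i.\tag{3}$$

Our analysis uses the numbers

$$y_i:=(a_i-d_ix_i^*)/b_i=\min\{\max[t_i^u,t_*],t_i^l\}.\tag{4}$$

Let $I_*:=\{i:l_i<x_i^*<u_i\}$. If $i\in I_*$, then $y_i=t_*$, and hence $T_*=\{t_*\}$. Otherwise $y_i$ is a finite breakpoint of variable $i$.

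Put $R:=\max_iy_i-\min_iy_i$ and $q_1:=\sum_iw_i$. Let $\omega:=\sum_{i\in I_*}w_i$ if $I_*\ne\emptyset$, and $\omega:=\min_iw_i$ otherwise. For $K,W\ge1$, the class $\mathcal P(K,W)$ consists of the problems such that

$$q_1\le W\omega,\qquad |y_i-y_j|\ge R/K\quad\text{whenever } i,j\notin I_*,\ y_i\ne y_j.\tag{5}$$

Valid parameters can be read off the data. We may always take $W=q_1/\min_iw_i$. If the bounds are finite, we may take for $K$ the range of the breakpoints divided by their smallest positive gap (or 1 if they all coincide).

Let $\varphi:=(1+\sqrt5)/2$ and

$$\psi(\lambda):=1+\frac{\lambda^2}{1-\lambda},\qquad\lambda_0:=\varphi^{-2},\qquad\theta:=\frac{\ln(2/\varphi)}{2\ln\varphi}\approx0.22.\tag{6}$$

Since $\psi(\lambda_0)=2/\varphi$, the function $\ln\psi(\lambda)/\ln(1/\lambda)$ increases from 0 to $\theta$ on $(0,\lambda_0]$. For $K\ge1$ and $W>1$, define

$$M:=\begin{cases}K&\text{if } K\le\log_2W\quad\text{(case A)},\\[2pt] \log_2W+\frac12\log_2(K+1-\log_2W)&\text{if } \log_2W<K\le W^{1/\theta}\quad\text{(case B)},\\[2pt] \ln K/\ln(1/\lambda)&\text{if } K>W^{1/\theta}\quad\text{(case C)}.\end{cases}\tag{7}$$

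In case C, $\lambda\in(0,\lambda_0)$ is the solution of $\ln\psi(\lambda)/\ln(1/\lambda)=\ln W/\ln K$. Thus $K=\lambda^{-M}$ and $W=\psi(\lambda)^M$. Because $\ln\psi(\lambda)\sim\lambda^2$ as $\lambda\to0$, we have

$$M\sim\frac{2\ln K}{\ln(\ln K/\ln W)}\qquad\text{as }\ \ln K/\ln W\to\infty.\tag{8}$$

## 3 Variable Fixing as Mean Splitting

We recall Algorithm 3.1 of Ref. 6. It maintains a set $I_k$ of free variables, whose weight is $q_k:=\sum_{i\in I_k}w_i$.

**Algorithm 3.1.**

**Step 0.** Let $I_1:=\{1,\dots,n\}$ and $k:=1$.

**Step 1.** Let $r_k$ be $r$ minus the sum of $b_ix_i$ over the fixed variables. Compute
$$t_k:=\Big(\sum_{i\in I_k}a_ib_i/d_i-r_k\Big)\Big/q_k,\qquad x_i^k:=(a_i-t_kb_i)/d_i\quad(i\in I_k).$$

**Step 2.** With $I_k^l:=\{i\in I_k:x_i^k\le l_i\}$ and $I_k^u:=\{i\in I_k:x_i^k\ge u_i\}$, compute
$$\nabla_k:=\sum_{i\in I_k^l}b_i(l_i-x_i^k),\qquad\Delta_k:=\sum_{i\in I_k^u}b_i(x_i^k-u_i).$$

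**Step 3.** If $\nabla_k=\Delta_k$, return $x(t_k)$.

**Step 4.** If $\nabla_k>\Delta_k$, fix the variables in $I_k^l$ at their lower bounds. Otherwise fix those in $I_k^u$ at their upper bounds. Let $I_{k+1}$ index the variables still free, and repeat from Step 1 with $k+1$.

We use the following known facts.

**Theorem 3.1** (Ref. 6, Lemma 4.1 and Theorem 4.1). At every iteration, $I_k\ne\emptyset$, the fixed variables agree with $x^*$, and $g(t_k)-r=\nabla_k-\Delta_k$. The algorithm returns $x^*$.

Let $k_*$ denote the number of iterations, including the last one.

**Lemma 3.1.** For $k\le k_*$, we have $I_*\subset I_k$ and

$$t_k=\frac1{q_k}\sum_{i\in I_k}w_iy_i.\tag{9}$$

Further, $k=k_*$ iff $t_k\in T_*$. For $k<k_*$, the $y_i$ with $i\in I_k$ are not all equal, and

$$I_{k+1}=\begin{cases}\{i\in I_k:y_i>t_k\}&\text{if } t_k<t_*,\\ \{i\in I_k:y_i<t_k\}&\text{if } t_k>t_*.\end{cases}\tag{10}$$

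**Proof.** Theorem 3.1 gives $I_*\subset I_k$, the stopping condition, and $r_k=\sum_{i\in I_k}b_ix_i^*$. The last identity and (4) yield (9).

Let $k<k_*$ and $t_k<t_*$. Then $g(t_k)>r$, so the set fixed is $I_k^l=\{i\in I_k:t_i^l\le t_k\}$. As $t_k<t_*$, (4) shows that $t_i^l\le t_k$ iff $y_i\le t_k$. The case $t_k>t_*$ is symmetric. Finally, equal values $y_i$ on $I_k$ would give $I_{k+1}=\emptyset$ by (9)–(10). □

To cover other methods as well, we allow arbitrary treatment of ties. A *splitting sequence* of length $m$ consists of nonempty sets
$$\{1,\dots,n\}=I_1\supset\dots\supset I_m\supset I_*,$$
with means $t_k$ given by (9), such that for each $k<m$:

- the values $y_i$, $i\in I_k$, are not all equal;
- $I_{k+1}$ contains every $i\in I_k$ with $y_i$ strictly on one side of $t_k$, and none with $y_i$ strictly on the other side.

By Lemma 3.1, the algorithm generates such a sequence for every $m\le k_*$. Note that $m\le n$ and $q_m\ge\omega$.

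A *chain* of length $m$ consists of compact intervals $J_1\supset\dots\supset J_m$ and points $t_k\in J_k$. For $k<m$, the point $t_k$ must cut $J_k$ into the part $J_{k+1}$, of length $B_k>0$, and a *discarded part*, of length $A_k>0$. We write $s_k:=|t_{k+1}-t_k|$.

A splitting sequence defines a chain with $J_1=[\min_iy_i,\max_iy_i]$ and $y_i\in J_k$ for $i\in I_k$. The weighted deviations from the mean $t_k$ sum to zero, so

$$q_{k+1}s_k=\sum_{i\in I_k\setminus I_{k+1}}w_i|y_i-t_k|\le(q_k-q_{k+1})A_k,\qquad\text{whence}\qquad \frac{q_{k+1}}{q_k}\le\frac{A_k}{A_k+s_k}.\tag{11}$$

## 4 Complexity of the Variable Fixing Algorithm

By (11), a long step removes much weight, whereas a short step creates a short interval. The next lemma measures this trade-off exactly.

**Lemma 4.1.** For each $\lambda\in(0,\lambda_0]$ there are $\alpha\ge\beta>0$ such that, with
$$F(A,B):=\frac{(AB)^\alpha}{(A+B)^\beta},\qquad\gamma:=2\alpha-\beta,\qquad\rho:=\frac{\lambda^\gamma}{\psi(\lambda)}<1,$$
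we have

$$\frac A{A+s}\,F(s,B-s)\le\rho\,F(A,B)\qquad\text{for all } A>0,\ 0<s<B.\tag{12}$$

For $\lambda=\lambda_0$, we have $\alpha=\beta=\gamma=\rho=\frac12$.

**Proof.** Put
$$S:=1-\lambda+\lambda^2,\qquad\sigma:=\frac{\lambda^2}{(1-\lambda)(1-2\lambda)},\qquad\alpha:=\frac{\sigma(1-\lambda)^2}S,\qquad\beta:=\frac{\sigma\lambda}S.$$
The polynomial $1-3\lambda+\lambda^2$ is nonnegative on $(0,\lambda_0]$ and vanishes at $\lambda_0$. Hence $0<\sigma\le1$ and

$$\alpha+\beta=\sigma,\qquad\alpha-\beta=\sigma(1-3\lambda+\lambda^2)/S=(1-\sigma)\lambda^2/S\ge0.\tag{13}$$

At $\lambda_0$ we have $\sigma=1$, which gives the stated values.

The function $F$ is symmetric and homogeneous of degree $\gamma$, so we may take $B=1$. The weighted arithmetic–geometric mean inequality gives
$$A+s=A(1-s)+s(1+A)\ge C_1[A(1-s)]^{(1-\lambda)^2/S}[s(1+A)]^{\lambda/S},$$
$$A+s\ge C_2A^{(1-\lambda)/S}s^{\lambda^2/S}.$$
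Here $C_1,C_2>0$ depend only on $\lambda$, and equality holds when the two summands are proportional to their exponents. This happens in both inequalities at the point $A=(1-\lambda)/\lambda$, $s=\lambda$.

Raise the inequalities to the powers $\sigma$ and $1-\sigma$, and multiply. By (13), the exponent of $s$ is $\alpha$. The exponents of $A$ and $s$ sum to 1. Therefore
$$A+s\ge C_3A^{1-\alpha}(1+A)^\beta[s(1-s)]^\alpha=C_3\,A\,\frac{F(s,1-s)}{F(A,1)},$$
with equality at the same point. There $(s,1-s)=\lambda(1,A)$ and $(A+s)/A=\psi(\lambda)$. Thus $C_3=1/\rho$, which proves (12). □

For a splitting sequence of length $m$, we have $\{A_{k+1},B_{k+1}\}=\{s_k,B_k-s_k\}$ whenever $k+1<m$. Hence (11)–(12) imply

$$q_kF(A_k,B_k)\le\rho^{k-1}q_1F(A_1,B_1)\le\rho^{k-1}q_1F(R/2,R/2),\qquad k<m.\tag{14}$$

**Lemma 4.2.** Consider a splitting sequence of length $m$ for a problem in $\mathcal P(K,W)$. Then:

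(a) $m\le K+2$.

(b) $q_m\le q_1K^\gamma\rho^{m-6}$ for every $\lambda\in(0,\lambda_0]$.

(c) If $m\ge6$, then $q_m\le q_12^{7-m}\sqrt{K+3-m}$.

**Proof.** (a) Assume $m\ge2$, and put $\delta:=R/K>0$. For each $k<m$, choose $i\in I_k$ such that $z_k:=y_i$ lies strictly on the discarded side of $t_k$. Then $i\notin I_*$ and $z_k\in J_k\setminus J_{k+1}$. So the $z_k$ are distinct, and by (5) they are at least $\delta$ apart. As $J_k$ contains $z_k,\dots,z_{m-1}$, we get

$$|J_k|\ge(m-1-k)\delta.\tag{15}$$

Taking $k=1$ proves (a).

(b) The claim is trivial for $m<6$, so let $m\ge6$. Two of the splits $m-5$, $m-4$, $m-3$ discard the same side. Choose two such splits $j<j'$ with no split between them discarding that side. Their discarded parts are adjacent, so $A_j+A_{j'}\ge|z_j-z_{j'}|\ge\delta$.

Thus some $k$ with $m-5\le k\le m-3$ has $A_k\ge\delta/2$. Also $B_k\ge\delta$ by (15). Since $\alpha\ge\beta$, the function $F$ increases in each argument, and (14) gives

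$$q_mF(\delta/2,\delta/2)\le\rho^{m-6}q_1F(A_1,B_1)\le\rho^{m-6}q_1F(R/2,R/2).\tag{16}$$

Homogeneity yields (b).

(c) Take $\lambda=\lambda_0$ in the first inequality of (16). Then $F(\delta/2,\delta/2)=\sqrt\delta/2$ and $F(A_1,B_1)\le\sqrt{A_1}$. Finally, $A_1=R-|J_2|\le(K+3-m)\delta$ by (15). □

Conversely, chains are realized by the algorithm with near equality in (11).

**Lemma 4.3.** Consider a chain of length $m\ge2$ with $t_m$ interior to $J_m$.

(a) Let $v_1,\dots,v_m>0$ and $Q_k:=v_k+\dots+v_m$. Suppose that $\delta_k:=s_kQ_{k+1}/v_k<A_k$ for all $k<m$. Then for every $n\ge m$, the class $\mathcal P(|J_1|/\min_k\delta_k,\ Q_1/Q_m)$ contains a problem with $n$ variables, $I_*\ne\emptyset$ and $k_*=m$. If the $v_k$ are integers and $n=Q_1$, it can be taken to be a capped simplex projection.

(b) Suppose that

$$K_0:=\frac{|J_1|}{\min_{k<m}A_k}<K,\qquad W_0:=\prod_{k<m}\Big(1+\frac{s_k}{A_k}\Big)<W.\tag{17}$$

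Then integers $v_k$ can be chosen so that the problems in (a) belong to $\mathcal P(K,W)$.

**Proof.** (a) Put $z_m:=t_m$ and $z_k:=t_k-(t_{k+1}-t_k)Q_{k+1}/v_k$ for $k<m$. For $k<m$, the point $z_k$ is interior to the $k$th discarded part, at distance $\delta_k$ from $t_k$. Since $Q_kt_k=v_kz_k+Q_{k+1}t_{k+1}$, the point $t_k$ is the mean of $z_k,\dots,z_m$ with weights $v_k,\dots,v_m$.

Divide the variables into $m$ nonempty groups, and choose $w_i>0$ summing to $v_k$ over group $k$. Set $b_i=1$, $d_i=1/w_i$, $l_i=0$ and $u_i=w_i$, so that $[t_i^u,t_i^l]=[a_i-1,a_i]$. For $i$ in group $k$, let
$$a_i:=\begin{cases}z_k&\text{if } z_k<t_m,\\ z_k+1&\text{if } z_k>t_m,\\ t_m+\frac12&\text{if } k=m.\end{cases}$$
Finally, let $r:=g(t_m)$. By (4), $y_i=z_k$ on group $k$. The set $I_*$ is group $m$, and $T_*=\{t_m\}$.

For $k<m$, the points $z_{k+1},\dots,z_m$ are interior to $J_{k+1}$. By Lemma 3.1 and induction, iteration $k<m$ computes $t_k$ and fixes exactly group $k$. Thus $k_*=m$. Moreover, $R\le|J_1|$, $q_1/\omega=Q_1/Q_m$, and $|z_j-z_k|\ge\delta_k$ for $j>k$. This verifies (5). For integer $v_k$ and $n=Q_1$, take all $w_i=1$.

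(b) Choose each ratio $v_k/Q_{k+1}$ rational and slightly larger than $s_k/A_k$, and scale $v$ to be integral. Then $\delta_k$ is as close to $A_k$, and $Q_1/Q_m$ is as close to $W_0$, as we wish. □

These lemmas give our main result.

**Theorem 4.1.** Let $K\ge1$ and $W>1$, and define $M$ by (7).

(a) On every problem in $\mathcal P(K,W)$ with $n$ variables, Algorithm 3.1 returns $x^*$ after $k_*\le\min\{n,M+7\}$ iterations. Also,

$$k_*\le\log_2(q_1/\omega)+\tfrac12\log_2K+6\le\log_2W+\tfrac12\log_2K+6.\tag{18}$$

(b) For every $n\ge1$, some problem in $\mathcal P(K,W)$ with $n$ variables has $k_*\ge\min\{n,M-2\}$.

(c) In some dimension, $\mathcal P(K,W)$ contains a capped simplex projection with $I_*\ne\emptyset$ and $k_*\ge M-2$.

**Proof.** Write $h:=\log_2W>0$.

(a) Apply Lemma 4.2 with $m=k_*$, and recall that $m\le n$ and $q_m\ge\omega\ge q_1/W$. Part (b) of the lemma with $\lambda=\lambda_0$ gives (18).

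In case A, $m\le K+2=M+2$.

In case B, $M\ge h$, so we may assume $m\ge\max\{6,h+2\}$. Lemma 4.2(c) then gives $2^{m-7}\le W\sqrt{K+1-h}=2^M$.

In case C, use the value of $\lambda$ from (7). Then $WK^\gamma=\rho^{-M}$, and Lemma 4.2(b) gives $m\le M+6$.

(b, c) If $\min\{n,M-2\}\le1$, the capped simplex projection with $a_i=\frac12$ and $r=n/2$ proves (b). It also proves (c) if $M\le3$.

Otherwise put $m:=\lfloor M\rfloor-1$, so that $m\ge2$ and $m>M-2$. By Lemma 4.3, it suffices to find a chain of length $m$, with $t_m$ interior to $J_m$, that satisfies (17). Indeed, for $2\le n<m$ we truncate the chain to length $n$, which does not increase $K_0$ or $W_0$. We use three families of chains.

*Alternating chains.* Let $|J_k|=\lambda^{k-1}$, and let $J_{k+1}$ have endpoints $t_{k-1},t_k$ for $k\ge2$. Then $A_k=(1-\lambda)\lambda^{k-1}$ and $s_k=\lambda^{k+1}$. For $\lambda\le\frac12$, this gives $K_0\le\lambda^{1-m}$ and $W_0=\psi(\lambda)^{m-1}$. With $\lambda$ from (7), this settles case C.

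*Monotone chains.* Fix $1\le j\le m$. Put $A_k:=1/(k(k+1))$ for $k\le j$, and $A_k:=A_j$ for $j<k\le m$. Let $J_1:=[0,A_1+\dots+A_m]$. For $k<m$, cut at $t_k:=A_1+\dots+A_k$ and keep the right part. Take any $t_m$ interior to $J_m$. Since $s_k\le A_{k+1}$,

$$K_0\le j^2-j+m,\qquad W_0\le2^{m-j}\prod_{k=1}^{j-1}\frac{2(k+1)}{k+2}=\frac{2^m}{j+1}.\tag{19}$$

The choice $j=1$ settles case A.

In case B, put $H:=K+1-h$ and $\xi:=2^m/W$. Then $1<H<2K$, and $m\le M-1$ gives $\xi\le\sqrt H/2$.

Suppose first that $\xi<m+1$, and take $j:=\max\{1,\lfloor\xi\rfloor\}$ in (19). Then $j+1>\xi$, so $W_0<W$. Also,
$$K_0\le\xi^2+m\le\tfrac14H+h-1+\tfrac12\log_2H<H+h-1=K.$$

*Farey chains.* There remains case B with $\xi\ge m+1$. Start from $J_1=[\frac01,\frac11]$. Let $t_k$ be the mediant of the endpoints of $J_k$, obtained by adding their numerators and their denominators. Let $c_k$ be the denominator of $t_k$.

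The endpoints of each part are Farey neighbors, so its length is the reciprocal of the product of their denominators. Suppose the discarded and retained endpoints of $J_k$ have denominators $c'$ and $c''$. Then
$$c_k=c'+c'',\qquad c_{k+1}=c_k+c'',\qquad A_k=\frac1{c'c_k},\qquad s_k=\frac1{c_kc_{k+1}}.$$
Thus $1+s_k/A_k=2c_k/c_{k+1}$. Since $c_1=2$, every such chain satisfies

$$W_0=2^m/c_m,\qquad K_0\le c_m^2-1.\tag{20}$$

For $1\le j\le m$, consider the chain that keeps the right part for $k<j$, and the part between $t_{k-1}$ and $t_k$ for $k\ge j$. Here $t_0:=0$ and $c_0:=1$. Its denominators are $c_k=k+1$ for $k\le j$, and $c_{k+1}=c_k+c_{k-1}$ for $k\ge j$. Write $c^{(j)}$ for its value of $c_m$. Then
$$c^{(1)}\ge\varphi^m,\qquad c^{(m)}=m+1\le\xi,\qquad c^{(j)}\le2c^{(j+1)}\quad(j<m).$$
For the last inequality, the pairs $(c_j,c_{j+1})$ of the two chains are $(j+1,2j+1)$ and $(j+1,j+2)$, and both follow the same recurrence afterwards.

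Next, $2^m<W\sqrt K\le W^{1+1/(2\theta)}$, and $1+1/(2\theta)=\ln2/\ln(2/\varphi)$. Hence $W>(2/\varphi)^m$, that is, $\xi<\varphi^m$. So some $j<m$ has $c^{(j+1)}\le\xi<c^{(j)}$, and therefore
$$\xi<c^{(j)}\le2\xi\le\sqrt H.$$
By (20), this chain has $W_0<W$ and $K_0\le H-1<K$. □

## 5 Consequences and Relations with Other Methods

With the updates of Ref. 6, Section 5.1, iteration $k$ takes $O(|I_k|)$ arithmetic operations. We therefore measure work by $\sum_k|I_k|$.

### 5.1 Rate of Convergence

The following bound involves neither $K$ nor $W$.

**Corollary 5.1.** For every problem P and every $k\le k_*$,
$$\sum_{i=1}^nb_i|x_i(t_k)-x_i^*|=|\nabla_k-\Delta_k|\le2^{-k-1}q_1R.$$

**Proof.** The differences $x_i(t_k)-x_i(t_*)$ have a common sign, so Theorem 3.1 gives the equality. Both sides of the equality vanish for $k=k_*$.

For $k<k_*$, each variable fixed at iteration $k$ contributes $w_i|y_i-t_k|$ to $\max\{\nabla_k,\Delta_k\}$. Take $\lambda=\lambda_0$, so that $F(A_k,B_k)\le\sqrt R/2$. By (11), $s_k\le B_k$ and (14),

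$$\max\{\nabla_k,\Delta_k\}=q_{k+1}s_k\le\frac{q_kA_kB_k}{A_k+B_k}=q_kF(A_k,B_k)^2\le2^{-k-1}q_1R.\tag{21}$$

Since $\nabla_k,\Delta_k\ge0$, the claim follows. □

### 5.2 Integer Data

**Corollary 5.2.** Let $p\ge1$ be an integer, and let all entries of $a,b,d,l,u$ be integers of modulus at most $2^p$. For every feasible real $r$,
$$k_*\le\log_2n+5p+7,\qquad\sum_k|I_k|\le(5p+8)n.$$

**Proof.** The breakpoints have modulus at most $2^{2p+1}$ and denominators at most $2^p$. Also $2^{-p}\le w_i\le2^{2p}$. So we may take $K=2^{4p+2}$ and $W=2^{3p}n$ in (18). Lemma 4.2(b) with $\lambda=\lambda_0$ gives $|I_k|\le n\min\{1,2^{5p+7-k}\}$, and we sum over $k$. □

The order $pn$ is attained.

**Example 5.1.** Take $m$ groups of $n/m$ variables each, with $a_i=j$ and $d_i=3^j$ on group $j$. Let $b_i=u_i=1$, $l_i=0$ and $r=0$, so that $p=2m$ is admissible. Then $y_i=j$ on group $j$, and $T_*=[m,\infty)$. The weighted mean over groups $k,\dots,m$ lies in $[k,k+\frac34)$. Hence iteration $k<m$ fixes only group $k$, and $\sum_k|I_k|=n(m+1)/2>pn/4$.

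### 5.3 Comparable Weights

Part (b) below is a two-sided counterpart, for variable fixing, of the gap condition in Ref. 10. It has the exact leading constant and does not restrict the number of variables fixed per iteration.

**Corollary 5.3.** Fix $C\ge1$, and consider only problems with $\max_iw_i\le C\min_iw_i$.

(a) As $K\to\infty$, the supremum of $\frac1n\sum_k|I_k|$ over such problems in $\bigcup_W\mathcal P(K,W)$, of all dimensions, is $(2+o(1))\ln K/\ln\ln K$.

(b) Fix $0<c\le1$. As $n\to\infty$, the infimum of $\ln K$ over the values $K$ that permit $k_*\ge cn$ in dimension $n$ is $(c/2+o(1))\,n\ln n$.

**Proof.** (a) Let $k_0:=6+\ln K/\ln(1/\lambda)$. For $k\ge k_0$, Lemma 4.2(b) gives $|I_k|\le Cn\,\psi(\lambda)^{k_0-k}$. Since $\psi/(\psi-1)\le\lambda^{-2}$, we obtain
$$\sum_k|I_k|\le n(k_0+C\lambda^{-2}).$$
The choice $\lambda=\ln\ln K/\sqrt{\ln K}$ proves the upper bound.

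For fixed $W>1$, the problem in Theorem 4.1(c) has $|I_k|\ge|I_*|\ge n/W$ for all $k$. Its work is thus at least $n(M-2)/W$. Apply (8), and then let $W$ decrease to 1.

(b) Put $m:=\lceil cn\rceil$, and suppose $k_*\ge m$. Choose $\lambda$ with $\psi(\lambda)^{m-6}=Cn$. Then $\ln(1/\lambda)\sim\frac12\ln n$, so $\lambda\le\lambda_0$ for large $n$. As $q_1\le Cnq_m$, Lemma 4.2(b) gives $K\ge\lambda^{6-m}$, which is the lower bound.

Conversely, take the alternating chain with $\psi(\lambda)=1+1/n$. Apply Lemma 4.3(a) with $v_k=1$ for $k<m$ and $v_m=n-m+1$. Here $s_k/A_k=1/n$ and $1\le Q_{k+1}<n$, so $\lambda^m\le\delta_k<A_k$. We obtain a capped simplex projection with $k_*=m$ and $K=\lambda^{-m}$, where again $\ln(1/\lambda)\sim\frac12\ln n$. □

### 5.4 Other Variable Fixing Methods

Two further variants are analyzed in Ref. 6, Sections 5.2 and 5.5. The first uses strict inequalities in $I_k^l$ and $I_k^u$. It covers Michelot's method (Ref. 4) and the method of Robinson, Jiang and Lerme (Ref. 5) with a corrected final step. The second is the Bitran–Hax method (Ref. 3). It stops only when $\nabla_k=\Delta_k=0$, and it fixes $I_k^u$ when $\nabla_k=\Delta_k>0$. Ref. 6 shows that the assertions of Theorem 3.1 hold for both variants.

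Both generate splitting sequences. Indeed, (9) follows as before. If the $y_i$ are equal on $I_k$, then $x_i^k=x_i^*$ on $I_k$ and the method stops. By (4), the modified rules still split $I_k$ at $t_k$, and differ only in their treatment of indices with $y_i=t_k$.

Further, the problems of Lemma 4.3 have no such indices, and have $\nabla_k\ne\Delta_k$, before iteration $m$. Hence all of Theorem 4.1 holds for both variants, applied to the general problem P.

### 5.5 Relation with the Chord Method

Consider the convex piecewise linear function whose pieces have widths $w_i$ and slopes $y_i$. By (9), $t_k$ is the slope of the chord spanning the pieces in $I_k$. Thus variable fixing follows one branch of the chord method of Refs. 11–13 on this function.

The chord and the two supporting lines whose slopes are the endpoints of $J_k$ enclose a triangle of area $\frac12q_k^2A_kB_k/(A_k+B_k)$. For $\lambda=\lambda_0$, inequality (14) is therefore the known decrease of this area by a factor of four per step. The area bound gives (18). By (8), it loses a factor of order $\ln\ln K$ for fixed $W$, which the potentials with $\lambda<\lambda_0$ recover.

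## 6 Random Problems

Average-case results are known for Michelot's method with uniform entries (Ref. 15), and doubly logarithmic ones for the chord method (Ref. 13). The following bound allows two-sided constraints and holds for all right-hand sides at once. We do not claim a matching lower bound.

**Theorem 6.1.** Let $C\ge1$ and $n\ge2$, and let the tuples $(a_i,b_i,d_i,l_i,u_i)$ be independent. Suppose that $1/C\le w_i\le C$, and that each breakpoint lies in $[-C,C]$ and has a density bounded by $C$. Then with probability $1-O(1/n)$, for every feasible $r$,
$$k_*\le2\log_2\log_2n+O\big(1+\log(q_1/\omega)\big).$$
The implied constants depend only on $C$.

**Proof.** With probability $1-O(1/n)$, the following two statements hold.

(i) Breakpoints of different variables are at least $n^{-3}$ apart.

(ii) Every interval of length $s$ contains breakpoints of at most $12Cn\max\{s,n^{-1/2}\}$ variables.

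Statement (i) follows from a union bound. For (ii), cover $[-C,C]$ by $O(\sqrt n)$ disjoint cells of length $n^{-1/2}$. By Chernoff's bound, a given cell contains breakpoints of more than $4C\sqrt n$ variables with probability at most $e^{-2C\sqrt n/3}$. An interval of length $s$ meets at most $s\sqrt n+2$ cells.

Assume (i)–(ii), and fix $r$. Put $W:=q_1/\omega$ and $G:=12C^3W$. By (i), the value $K=2Cn^3$ is admissible. If $G>n^{1/4}$, then (18) already gives $k_*=O(1+\log W)$.

So let $G\le n^{1/4}$. Then $I_*\ne\emptyset$, since otherwise $W\ge n$. For $k<k_*$, put $\epsilon_k:=G|t_k-t_*|$. Since $I_*\subset I_{k+1}$, and all $y_i$ with $i\in I_{k+1}$ lie on one side of $t_k$, we have $\omega|t_k-t_*|\le q_{k+1}s_k$. By (21), $\epsilon_k\le\frac12$ once $k\ge\log_2(2CGW)$.

Now let $j<k<k_*$ with $t_j,t_k<t_*$, and put $s:=t_*-t_j$. Each $y_i<t_*$ with $i\in I_k$ is a breakpoint in $(t_j,t_*)$. By (9), (ii) and $q_k\ge\omega\ge n/(CW)$,
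$$t_*-t_k\le Gs\max\{s,n^{-1/2}\},\qquad\text{so}\qquad\epsilon_k\le\epsilon_j\max\{\epsilon_j,n^{-1/4}\}.$$

Starting from $\epsilon_j\le\frac12$, at most $\lceil\log_2\log_2n\rceil$ further iterates to the left of $t_*$ reduce $\epsilon$ to at most $n^{-1/4}$. Eleven more reduce it to at most $n^{-3}$. By (i), at most one free variable then has $y_i<t_*$, so at most one more nonterminal iterate lies to the left. The iterates to the right of $t_*$ are counted in the same way. □

In particular, under these assumptions and with the same probability, $2\log_2\log_2n+O(1)$ iterations suffice whenever a fixed positive fraction of the variables lies strictly between its bounds at $x^*$.
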